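# Working set selection alone accelerates the conjugate SMO algorithm for the LS-SVM model

Claude

*Autonomous unpublished manuscript*

**Abstract** The conjugate sequential minimal optimization (SMO) algorithm trains the least squares support vector machine (LS-SVM) by selecting a pair of variables, conjugating the pair direction against the previous search direction, and performing an exact line search. Its known worst-case iteration bound is that of plain SMO, linear in the penalty parameter $\gamma$. We show that the same iteration can do much better if only the pairs are changed. We assume exact arithmetic, $n\ge4$ samples and a kernel matrix with diagonal at most one. For every such problem there is a sequence of $O(n\log(n(1+\gamma)/\epsilon))$ working sets that reduces the objective gap by the factor $\epsilon$. This is an existence result, because the sequence is built from the solution. We also give a randomized rule that does not know the solution, stores no vector of its own, and reaches the same accuracy in expectation after $O(n\sqrt{1+\gamma})$ iterations, up to logarithmic factors. In contrast, there are problems on which plain SMO needs $\Omega(n\gamma)$ iterations for every sequence of working sets, and so does the single-coordinate conjugate iteration for the model without bias.

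**Keywords** LS-SVM model · Sequential minimal optimization · Conjugate direction · Working set selection · Iteration complexity

## 1 Introduction

Training the least squares support vector machine (LS-SVM) [1] means minimizing a convex quadratic under one equality constraint. Sequential minimal optimization (SMO) [2, 3] does this with two kernel columns per iteration and linear storage. Much work has gone into choosing the two variables, called the working set [3–6]. With the standard rules, training becomes slow when the penalty parameter $\gamma$ is large.

Torres-Barrán et al. [7] proposed to conjugate each SMO direction against the previous search direction. Yu, Ma and Li [8] developed this idea for the LS-SVM, where there are no box constraints and hence no restarts. They proved convergence, showed that a conjugate step gains at least as much as a plain step, and observed that the advantage grows with $\gamma$. In closing they pointed out that the iteration is not tied to their selection rule, and suggested that other rules might make it faster.

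We determine how much faster it can be. The iteration has no step size or momentum coefficient to tune and remembers a single direction, so one might expect a limited improvement. Assume that the kernel matrix has diagonal at most one, put $\kappa=4\gamma+2$, and let $\epsilon$ be the required reduction of the objective gap. In exact arithmetic and for $n\ge4$ we prove the following.

1. Every problem has a sequence of $O(n\log(n\kappa/\epsilon))$ working sets on which conjugate SMO reaches accuracy $\epsilon$ (Theorem 5.1). The sequence depends on the solution. Its length is optimal up to the logarithm, since an iteration creates at most two new nonzero variables.
2. A randomized rule that does not know the solution reaches expected accuracy $\epsilon$ in $O(n\sqrt\kappa\log(2/\epsilon)\log(n\kappa/\epsilon))$ iterations (Theorem 5.2). After one scan of the kernel matrix, it spends $O(1)$ operations per iteration on average.
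3. On an explicit family of problems, plain SMO needs $n\gamma/16$ iterations to reduce the gap by a factor of four, whatever the working sets. The same holds for conjugate steps along single coordinates in the model without bias (Theorem 6.1).

Under the best selection, one remembered direction therefore changes the worst-case dependence on $\gamma$ from linear to at most logarithmic. The reason is that the three pair directions on three samples are linearly dependent. We show that a suitable ordering of these pairs controls the search direction to any precision at logarithmic cost. With a fourth sample, this lets us add a chosen multiple of any coordinate to the search direction.

Section 2 fixes the model and Section 3 reviews related algorithms. Section 4 describes the selection rules, Section 5 proves the upper bounds, and Section 6 proves the lower bounds. Section 7 concludes. Table 1 lists the main notation.

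**Table 1** Notation

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $h_{ij}$ | pair direction | $W$ | plane of the base triangle |
| $s$ | search direction | $a,b,c$ | unit vectors along its sides |
| $d$ | error $\alpha-\alpha^*$ | $\beta,\omega$ | its two smallest angles |
| $P_v$ | projection onto $\mathbb Rv$ | $\bar v$ | component of $v$ orthogonal to $W$ |
| $\hat v$ | unit vector along $v$ | $\Pi_v$ | projection onto $(W+\mathbb Rv)^\perp$ |

## 2 Preliminaries of the LS-SVM model

Let $y\in\mathbb R^n$ be the targets, with $n\ge4$. Let $K$ be a positive semidefinite kernel matrix with $K_{ii}\le1$, such as a Gaussian kernel matrix. With $\widetilde K=K+\gamma^{-1}I$, the dual problem is

$$\min_\alpha\ \mathcal D(\alpha)=\tfrac12\alpha^T\widetilde K\alpha-y^T\alpha\qquad\text{s.t.}\quad \sum_i\alpha_i=0. \tag{1}$$

Denote its solution by $\alpha^*$, and write $G=\widetilde K\alpha-y$ and $h_{ij}=e_i-e_j$. Inner products, norms, angles and projections refer to $\langle u,v\rangle=u^T\widetilde Kv$ on the space of vectors with zero sum. The error $d=\alpha-\alpha^*$ satisfies

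$$\Delta(\alpha):=\mathcal D(\alpha)-\mathcal D(\alpha^*)=\tfrac12\|d\|^2,\qquad \langle d,v\rangle=G^Tv.$$

Dividing $\widetilde K$ and $y$ by $4+2/\gamma$ changes neither the solution nor the iterates below. In Sections 4 and 5 we use this scaling, under which

$$\|h_{ij}\|\le1,\qquad \|v\|^2\ge\kappa^{-1}\sum_iv_i^2,\qquad\kappa=4\gamma+2. \tag{2}$$

Throughout, $0<\epsilon\le1/2$. Constants in $O(\cdot)$, $\gtrsim$ and $\asymp$ are absolute unless a subscript says otherwise. Operations on real numbers, including elementary functions, are exact and have unit cost.

## 3 Related works of the LS-SVM solution

### 3.1 Plain SMO

Plain SMO minimizes $\mathcal D$ exactly along one direction $h_{ij}$. The pair may be the maximal violating pair [3], or it may be chosen by second-order information [4, 5] or functional gain [6]. For the maximal violating pair, the analysis of Ramesh et al. [9, Theorem 2.3] gives $O(n\kappa\log(1/\epsilon))$ iterations.

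### 3.2 Conjugate SMO

Algorithm 1 is the iteration of [8] with the selection rule left open. It maintains $G$, $\widetilde Ks_k$ and $\|s_k\|^2$, so an iteration costs two kernel columns and $O(n)$ operations.

> **Algorithm 1** Conjugate SMO
>
> Set $\alpha^0=0$ and $s_0=0$. For $k=1,2,\dots$:
> 1. Select any working set $(i,j)$ and put $h=h_{ij}$.
> 2. Set $s_k=h-\dfrac{\langle h,s_{k-1}\rangle}{\|s_{k-1}\|^2}s_{k-1}$, or $s_k=h$ if $s_{k-1}=0$.
> 3. Minimize $\mathcal D$ exactly along $s_k$ to obtain $\alpha^k$. If $s_k=0$, do not move.

Equivalently,

$$s_k=T_hs_{k-1}:=(I-P_{s_{k-1}})h,\qquad d_k=(I-P_{s_k})d_{k-1}. \tag{3}$$

The existing analyses [7, 8] rest on comparing one conjugate step with one plain step. This comparison transfers one-step bounds for plain SMO but does not improve them. The same recurrence appears in adaptive momentum methods for linear systems [10].

### 3.3 Accelerated methods

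Accelerated coordinate descent [11, 12] needs $O(n\sqrt\kappa\log(1/\epsilon))$ steps, using prescribed momentum coefficients. The potential function in our Theorem 5.2 comes from that theory, and replacing its coupling coefficient by a line search is also a known device [13]. What is new here is that Algorithm 1 realizes such a method through its working sets alone. A related phenomenon is the acceleration of gradient descent by step sizes alone [14]. Our use of nearly cancelling sequences of steps to make small corrections is in the spirit of the Solovay–Kitaev construction [15].

## 4 The proposed working set selection

### 4.1 The base triangle

Number the samples so that $h_{12}$ is a longest pair direction. For $i\ge3$, let $g_i$ be whichever of $h_{i1},h_{i2}$ makes the smaller angle with the line $\mathbb Rh_{12}$. Number the samples further so that this angle is largest for $i=3$, and call it $\beta$.

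The *base triangle* consists of the samples $1,2,3$. Its pair directions span a plane $W$. Choose unit vectors $a,b,c$ along them, with $a$ along $h_{12}$ and $b$ along $g_3$, and polar coordinates on $W$ in which their angles are

$$\theta_a=0,\qquad\theta_b=\beta,\qquad\theta_c=-\omega.$$

Since $h_{12}$ is the longest side, $\beta\le\omega\le\pi/2-\beta/2$, and in particular $\beta\le\pi/3$.

For $i\ge4$, the vector $\bar g_i-e_i$ is supported on $\{1,2,3\}$. Together with (2) this gives

$$v=\sum_{i\ge4}v_i\bar g_i\quad(v\perp W),\qquad\kappa^{-1/2}\le\|\bar g_i\|\le1. \tag{4}$$

Similarly, $g_3$ is at distance at least $\kappa^{-1/2}$ from $\mathbb Rh_{12}$, so $\sin\beta\ge\kappa^{-1/2}$.

Only the line spanned by a search direction matters, and we identify the two. A *word* is a list of pair directions, applied from left to right by (3). Words in $a,b,c$ preserve each space $E=W\oplus\mathbb Rw$, where $w\perp W$ is a unit vector. In $E$ we write $[\theta,\zeta]$ for the line through $(\cos\theta,\sin\theta,\zeta)$, and put

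$$\eta=\frac{\|\bar s\|^2}{\|s\|^2}=\frac{\zeta^2}{1+\zeta^2},\qquad \tau=\frac{\zeta^2}{\beta^2}.$$

An important quantity is

$$J(s)=\langle a,(I-P_s)b\rangle=\sin\theta\sin(\theta-\beta)+\eta\cos\theta\cos(\beta-\theta). \tag{5}$$

Let $c_1>0$ be an absolute constant, small enough for the proofs of Lemmas 5.4 and 5.6. A line is *admissible* if

$$\zeta\ne0,\qquad-\pi/2<\theta\le0,\qquad c_1\beta^2\le J\le\sin^2\beta\cos\beta.$$

It is *ready* if in addition $\eta\ge c_1\beta^2$. Note that $\sin^2\beta\cos\beta\ge\beta^2/3$.

### 4.2 Two operations

Both rules are composed of two operations, which are constructed in Section 5.

**Start** is a word of length $O(\log\kappa)$. It leads from $s_0=0$ to a ready direction $s$ with $\bar s$ parallel to $\bar g_4$.

**Transfer**$(z,i,\rho)$ takes a ready direction $s$, a multiple $z$ of $\bar s$, an index $i\ge4$ and a scalar $\rho$. It has a tolerance $0<\delta\le c_0/\kappa$, where $c_0$ is a small absolute constant. It is a word of length $O(\log(1/\delta))$ in $a,b,c,g_i$. It ends at a ready direction $s'$ and returns a multiple $z'$ of $\bar s'$ such that

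$$\|z'-z-\rho\bar g_i\|\le\delta(\|z\|+|\rho|). \tag{6}$$

The new error $d'$ satisfies

$$\|d'-\Pi_{s'}\Pi_{g_i}\Pi_sd\|\le\delta\|d\|. \tag{7}$$

The word is computed in $O(\log(1/\delta))$ operations from $\rho$, the scalar that defines $z$, and the Gram matrix of $s,h_{12},h_{13},g_i$.

### 4.3 Two selection rules

The first rule uses the solution. Write $\Pi_i=\Pi_{g_i}$.

> **Algorithm 2** Selection with knowledge of $\alpha^*\neq0$
> 1. Run Start. Let $d$ be the resulting error and put $z=\bar g_4$.
> 2. Put $f=(\Pi_4\Pi_n)\cdots(\Pi_4\Pi_5)\Pi_4d/\|\alpha^*\|$, $\mu=c_2\sqrt\epsilon/(n^2\kappa)$ and $\delta=\mu^2$.
> 3. For $i=5,\dots,n$, set $z\leftarrow{}$Transfer$(z,i,\mu f_i)$.
> 4. Run Transfer$(z,4,\mu f_4-1)$.

The second rule uses only quantities that Algorithm 1 already maintains and a few kernel entries. In both rules $c_2$ is a small absolute constant.

> **Algorithm 3** Randomized selection
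> 1. Put $\nu=1/((n-3)\sqrt\kappa)$, $N=\lceil\nu^{-1}\ln(4/\epsilon)\rceil$ and $\delta=c_2\epsilon/(N^3\kappa)$. Run Start and put $z=0$.
> 2. Repeat $N$ times, with $f=\Pi_sd$:
>    - draw $i$ uniformly from $\{4,\dots,n\}$ and compute $\varphi_i=\langle f,\bar g_i\rangle$;
>    - set $z'\leftarrow{}$Transfer$\big((1-\nu)z,\ i,\ (\|\bar g_i\|^{-2}-\sqrt\kappa)\varphi_i\big)$;
>    - set $z\leftarrow z'+(I-\Pi_{s'})\Pi_if$.

In Algorithm 3, $z$ is always a multiple of the current $\bar s$, so it is stored as one scalar. The vector $f$ is never formed. We need only its inner products with vectors in the span of $s,h_{12},h_{13},g_i$. These follow from the Gram matrix of the four vectors, four entries of $G$, and $\langle d,s\rangle=0$.

## 5 Convergence

### 5.1 Steps inside the base triangle

**Lemma 5.1** *Let $p$ be a unit vector, let $s$ be a line not parallel to $p$, and put $o=T_ps$.*

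*(i) $P_op=(I-P_s)p$. Hence $|\langle p,\hat o\rangle|=\sin\angle(p,s)$, and $T_po=s$ unless $s\perp p$.*

*(ii) Within angle $\frac12\sin\angle(p,s)$ of $s$, the map $T_p$ is $O(1/\sin\angle(p,s))$-Lipschitz.*

*(iii) If $p\in W$, then $\eta(o)=\eta(s)\cot^2\angle(p,s)$.*

*(iv) If $p\in\{a,b\}$, then $J(s)=\langle a,P_ob\rangle$ and $J(o)=\langle a,P_sb\rangle$. The words $ab$ and $ba$ preserve $J$.*

*Proof* The lines $s$ and $o$ are orthogonal and span a plane containing $p$. This gives (i). Parts (ii) and (iii) follow from $\hat o=(p-\langle p,\hat s\rangle\hat s)/\sin\angle(p,s)$. Part (iv) follows from (i) and the definition of $J$. □

In particular, a word in $a,b,c$ that keeps $\eta>0$ is undone by the reversed word.

For a letter $p\in\{a,b,c\}$, define its *slope* $t_p=\tan(\theta_p-\theta)$. Rotate $W$ so that $s=(1,0,\zeta)$ and $p\parallel(1,t_p,0)$. Direct substitution in (3) gives

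$$T_qs\parallel\Big(\eta,\ t_q,\ -\frac{\zeta}{1+\zeta^2}\Big), \tag{8}$$

$$T_pT_qs\parallel\Big(t_q^2+\eta+\zeta^2t_q(t_q-t_p),\ \ \zeta^2(t_p-t_q),\ \ \zeta(t_qt_p+\eta)\Big). \tag{9}$$

When $\zeta$ and $\zeta/t_q$ are small, (8) says that the step maps $[\theta,\zeta]$ to $[\theta',\zeta']$, where

$$\zeta'\approx-\zeta/t_q,\qquad\theta'-\theta-\pi/2\approx\zeta\zeta'. \tag{10}$$

Both approximations have relative error $O(\zeta^2+\zeta^2/t_q^2)$.

Each step thus makes roughly a quarter turn. The *reduced angle* is the polar angle minus the quarter turns made so far. In the next lemma, slopes are measured from the reduced angle.

**Lemma 5.2** *Let $q,p,r$ be an ordering of $a,b,c$. Let $t_q,t_p,t_r$ be the slopes at the first three steps of the word $qprqpr$ applied to $[\theta,\zeta]$. Suppose that, for a constant $M$,*

$$0<|t_p|\le M\beta,\qquad\beta/M\le|t_q|,|t_r|<\infty.$$

*If $\tau$ is small enough in terms of $M$, the result is $[\theta+\zeta^2\Gamma+O_M(\beta\tau^2),\ \zeta(1+O_M(\tau))]$, where*

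$$\Gamma=\Big(\frac1{t_r}-\frac1{t_q}\Big)\Big(1-\frac{t_p}{t_q}\Big)\Big(1-\frac{t_p}{t_r}\Big).$$

*Proof* After an odd number of steps, a slope $t$ enters (10) as $-1/t$. We claim that, up to factors $1+O_M(\tau)$, the six successive heights are $\zeta$ times

$$-\frac1{t_q},\quad-\frac{t_p}{t_q},\quad\frac{t_p}{t_qt_r},\quad\frac{t_p}{t_r},\quad-\frac1{t_r},\quad-1,$$

and the six increments of the reduced angle are $\zeta^2$ times

$$-\frac1{t_q},\quad\frac{t_p}{t_q^2},\quad-\frac{t_p^2}{t_q^2t_r},\quad\frac{t_p^2}{t_qt_r^2},\quad-\frac{t_p}{t_r^2},\quad\frac1{t_r}.$$

All these heights are $O_M(\sqrt\tau)$. The claim therefore follows step by step from (10), provided each slope changes by a factor $1+O_M(\tau)$ between its two uses.

Changing the angle by $\psi$ changes a slope $t$ by a relative amount $O(|\psi|(|t|+|t|^{-1}))$, whenever this is small. Increments 1–3 are $O_M(\zeta^2/|t_q|)$, increments 2–4 are $O_M(\tau|t_p|)$, and increments 3–5 are $O_M(\zeta^2/|t_r|)$. So the proviso holds for $q$, $p$ and $r$ in turn.

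The six increments sum to $\zeta^2\Gamma$, and each is $O_M(\beta\tau)$. Finally, six quarter turns give $[\theta+3\pi,-\zeta]=[\theta,\zeta]$. □

**Lemma 5.3** *An admissible line satisfies $|\theta|\le2\beta/3$, $\cos(\beta-\theta)\ge1/8$ and $\tau=O(1)$. The word $ba$ maps admissible lines to admissible lines. It multiplies $\zeta$ by a factor in a fixed compact subinterval of $(0,1)$.*

*Proof* We have

$$(1-\eta)\cos\theta\cos(\beta-\theta)=\cos\beta-J\ge\cos^3\beta\ge1/8.$$

Hence $\cos(\beta-\theta)\ge1/8$ and $\eta\le7/8$. Both terms on the right of (5) are nonnegative, so $\eta\le8\beta^2$ and $\tau=O(1)$. Concavity of the sine gives $\sin(2\beta/3)\sin(5\beta/3)\ge\frac{10}9\sin^2\beta\cos\beta$. Therefore $|\theta|\le2\beta/3$.

It follows that $t_b\asymp\beta$ and $0\le t_a\le\frac25t_b$. By (5), $t_at_b+\eta\ge J\ge c_1\beta^2$. Use (9) with $q=b$ and $p=a$. The first coordinate is at least $t_b^2+\eta$ and is $O(\beta^2)$. The second is negative and is $O(\beta^3)$. The vector has positive inner product with $a$. Thus the polar angle decreases and stays above $-\pi/2$.

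The factor multiplying $\zeta$ is bounded below by a positive constant. It is at most $(t_at_b+\eta)/(t_b^2+\eta)$, which is bounded away from $1$. Lastly, $J$ is preserved by Lemma 5.1(iv). □

### 5.2 Leaving the initial state

**Lemma 5.4** *The operation Start exists.*

*Proof* The word $ab$ leads from $s_0=0$ to the line of $W$ orthogonal to $a$. The step $g_4$ then gives a line $[0,\zeta]$ with $w\parallel\bar g_4$. By (4) and the choice of $\beta$, this line has

$$\kappa^{-1}\le\eta\le\sin^2\beta,\qquad J=\eta\cos\beta.$$

Fix a large integer $k_0$, and then a small constant $\tau_1$ depending on $k_0$. If $\tau\ge\tau_1$, the line is ready for small $c_1$. Otherwise we enlarge $\eta$ by repeated bounded factors. The implied constants below do not depend on $k_0$.

Let $\{p,q\}=\{a,b\}$. Call a line *low at $p$* if

$$\angle(p,s)\le\beta/2,\qquad0<J\le k_0^3\eta,\qquad\tau\le k_0^5\tau_1.$$

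By (5), such a line has $|\theta-\theta_p|=O((J+\eta)/\beta)$. This is negligible against $\sqrt\eta$, so $\angle(p,s)\asymp\sqrt\eta$. We use two words on low lines.

*The push $qpcqpc$.* The line $o=T_qs$ has $\eta(o)=O(\tau)$, $|\langle q,\hat o\rangle|\asymp\beta$ and $\langle a,P_ob\rangle=J$. Hence the slope at the second step satisfies $|t_p|\asymp J/\beta>0$. In Lemma 5.2, up to a small relative error,

$$\Gamma=-(\cot\beta+\cot\omega)\ \text{ for }p=a,\qquad\Gamma=\cot\beta-\cot(\beta+\omega)\ \text{ for }p=b.$$

In both cases $|\Gamma|\asymp1/\beta$, and $\theta$ moves away from $\theta_q$. By (5), a push increases $J$ by an amount $\asymp\eta$. It multiplies $\eta$ by $1+O(\tau)$.

The only hypothesis of Lemma 5.2 that can fail is finiteness of $t_c$, and only for $p=b$. It fails for at most one nearby value of the reduced angle at the third step. That reduced angle lies at distance $\asymp J/\beta$ from $\beta$.

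*The flip $pq$.* By Lemma 5.1, the resulting line $s'$ has the same $J$, and

$$\sin\angle(q,s')=\frac{J}{\sin\angle(p,s)},\qquad\eta(s')=\eta\cot^2\angle(p,s)\tan^2\angle(q,s')\asymp\frac{J^2}\eta.$$

Now begin at a line low at $a$ with $\tau<\tau_1$ and $J=O(\eta)$. Apply $k$ pushes, where $k\in\{k_0,k_0^2\}$. This gives $J\asymp k\eta$. A flip gives a line low at $b$ with $\eta'\asymp k^2\eta$. The two choices of $k$ give values of $J$ that differ by a large factor, so for at least one choice the next push is possible. That push gives $J\asymp\eta'$. A second flip gives a line low at $a$ with $\eta''\asymp\eta'$ and $J\asymp\eta''$.

This cycle has bounded length and restores the condition $J=O(\eta)$. It multiplies $\tau$ by a factor between $2$ and $O(k_0^4)$. After $O(\log\kappa)$ cycles we have $\tau_1\le\tau\le O(k_0^4\tau_1)$. Another $k_0$ pushes give $J>\eta$, so $\theta<0$ by (5). The line is then ready for small $c_1$. □

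### 5.3 Steering the search direction

**Lemma 5.5** *Let $0<\delta\le\beta/3$. Let $s$ and $s^*$ be admissible lines in the same space $E$, both with $\eta\ge\delta$. There is a word in $a,b,c$ of length $O(\log(1/\delta))$ that maps $s$ to within angle $\delta$ of $s^*$. When Algorithm 1 runs this word, the component of the error in $E$ is multiplied in norm by at most $\delta$, and the orthogonal component is unchanged.*

*Proof* We use the coordinates $u=\theta/\beta$ and $\ell=\ln\tau$, together with the sign of $\zeta$.

*Step 1: the available moves.* Let $\mathcal I$ be the interval defined by $-0.7\le u\le-c_1/4$ and $\cos(\beta-\beta u)\ge1/16$. By Lemma 5.3 and (5), admissible lines with small $\tau$ have $u\in\mathcal I$, at a distance from the endpoints that is bounded below. On $\mathcal I$,

$$t_a\asymp t_b\asymp\beta,\qquad0<t_a/t_b\le7/17,\qquad t_c<0,\qquad\beta\lesssim|t_c|\le2/\beta.$$

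Put $\lambda(u)=2\ln(t_a/t_b)$. For small $\tau$ we have three kinds of move.

(a) By (9), the words $V=ba$ and $V^{-1}=ab$ preserve the sign of $\zeta$ and act as

$$(u,\ell)\mapsto(u,\ \ell\pm\lambda(u))+O(\tau).$$

The first derivatives of the remainder are also $O(\tau)$. Indeed, $t_a/\beta$ and $t_b/\beta$ have bounded derivatives in $u$ and are bounded away from zero. Consequently $V$ multiplies $\tau$ by at most $1/4$. Moreover, $V^{\pm1}$ are $2$-Lipschitz in the norm $|u|+c_3|\ell|$, for a small constant $c_3$. We measure distances in this norm.

(b) By Lemma 5.2, the word $cabcab$ increases $u$ by an amount $\asymp\tau$, and $bacbac$ decreases it by such an amount. Both preserve the sign of $\zeta$ and change $\ell$ by $O(\tau)$. To *slide to $u'$* means to repeat the appropriate word until $u$ passes $u'$. A slide has length $O(1+|u-u'|/\tau)$, ends at $u'+O(\tau)$, and changes $\ell$ by $O(|u-u'|+\tau)$.

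(c) By (9), the word $cb$ reverses the sign of $\zeta$ and changes $u$ by $O(\tau)$. It multiplies $|\zeta|$ by a factor that is $\gtrsim\beta^2$ and $O(1)$.

*Step 2: standard position.* Let $\tau_0$ be a small constant, chosen last. Starting from $s$ or $s^*$, do the following:

- apply $V$ until $\tau\le\tau_0$, which takes $O(1)$ steps by Lemma 5.3;
- apply $cb$ if $\zeta<0$;
- apply $V^{-1}$ until $\tau\ge\tau_0$, during which $u$ drifts by $O(\tau_0)$ in total;
- slide to $-1/10$.

This word has length $O(\log(1/\delta))$. It ends at a *standard* line, with $\zeta>0$, $\tau\asymp\tau_0$ and $u=-1/10+O(\tau_0)$. These last constants do not depend on $\tau_0$.

The reversed word is $\delta^{-O(1)}$-Lipschitz on a neighbourhood of radius $\delta^{O(1)}$. For the run of $V^{-1}$ this follows from (a). There are only $O(1)$ other steps, all at lines with $\eta\ge\delta^{O(1)}$, and Lemma 5.1(ii) applies to them. It therefore suffices to map one standard line to within $\delta^{C}$ of another standard line $r_0$, for any given constant $C$.

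*Step 3: correction.* Let $s$ and $r$ have $\zeta>0$ and $u=-1/10+O(\tau_0)$. Suppose that $\ell(s)-\ell(r)=O(1)$ and $\tau(r)=O(\tau_0)$, and let $D$ be their distance. We claim that a word of length $O(1+D/\tau(r))$ brings $s$ to within $C_1\tau(r)$ of $r$, where $C_1$ is a constant.

On $[-0.11,-0.09]$ we have

$$|\lambda'(u)|=\frac{4\beta}{\sin2|\theta|}-\frac{4\beta}{\sin2(\beta+|\theta|)}\asymp1.$$

First slide to $u(r)$, and put $m=\ell(s)-\ell(r)$. For a large constant integer $k$, define $u'$ by $k(\lambda(u')-\lambda(u(r)))=-m$. Then $|u'-u(r)|=O(|m|/k)$. A *round* consists of four moves: slide to $u'$, apply $V^k$, slide to $u(r)$, and apply $V^{-k}$. The first slide can be stopped by comparing values of $\lambda$, so $u'$ need not be computed.

By (a) and (b), a round ends at $u(r)+O_k(\tau(r))$ and changes $\ell$ by

$$-m+O(|m|/k)+O_k(\tau(r)).$$

Its length is $O_k(1+|m|/\tau(r))$. Fix $k$ so that the middle term is at most $|m|/2$. Each round then multiplies $|m|$ by at most $3/4$, until $|m|=O_k(\tau(r))$. Summing the geometric series of lengths proves the claim.

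*Step 4: tracking.* Put $r_j=V^jr_0$. Then $\tau(r_j)\le4^{-j}\tau(r_0)$ and $u(r_j)=-1/10+O(\tau_0)$. Step 3 brings the current line to within $C_1\tau(r_0)$ of $r_0$, using $O(1)$ steps.

If the current line is within $C_1\tau(r_j)$ of $r_j$, applying $V$ puts it within $O(\tau(r_{j+1}))$ of $r_{j+1}$. Step 3 then restores the constant $C_1$ in $O(1)$ steps. Thus $O(L)$ steps bring us to within $C_1\tau(r_L)$ of $r_L$.

Now apply $V^{-L}$. The distance to $r_j$ on the way back is at most $2^{L-j}C_1\tau(r_L)\le C_1\tau(r_j)$, so (a) remains applicable. The final distance to $r_0$ is $O(2^{-L})$. Take $L=O(\log(1/\delta))$.

*Step 5: the error.* All search directions lie in $E$. Hence the component of $d$ orthogonal to $E$ is fixed, and the norm of its component in $E$ never increases.

At the first standard line $s$, insert copies of the word $aabb$. Each copy produces the directions $T_as,\ s,\ T_bs,\ s$, so it returns to the same line. Since $d\perp s$, these copies perform alternating projections in the plane $E\cap s^\perp$. Computing the volume spanned by $\hat s,a,b$ in two ways gives

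$$\sin^2\angle(T_as,T_bs)=\frac{\eta\sin^2\beta}{\sin^2\angle(a,s)\,\sin^2\angle(b,s)}\asymp\tau_0.$$

So $O(\log(1/\delta))$ copies give the required reduction. □

### 5.4 Adding a coordinate

**Lemma 5.6** *The operation Transfer exists and satisfies (6) and (7).*

*Proof* By homogeneity assume $\|z\|+|\rho|=1$. If both vanish, carry out any transfer with index $i$ and return $z'=0$. By slightly changing the multiple $z$ and the scalar $\rho$, we may assume that $z$ and $z^*=z+\rho\bar g_i$ have norms in $[\delta^2,2]$. This moves $z^*$ by at most $3\delta^2$.

Let $g$ be the unit vector along $g_i$ with $\langle g,a\rangle>0$. Then $z^*=z+\rho'\bar g$ with $|\rho'|\le2$. By the choice of the base triangle, $\angle(g,a)\le\beta$.

*Leaving the triangle.* One of the intervals $[-0.11\beta,-0.09\beta]$ and $[-0.06\beta,-0.04\beta]$ is at distance at least $0.015\beta$ from the polar angle of the component of $g$ in $W$. Let $\sigma\in W$ be a unit vector whose angle $\theta$ lies in that interval. Then $\langle g,\sigma\rangle\ge1/3$.

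Let $\sigma^\perp$ be $\sigma$ rotated by $\pi/2$. We have $o=T_g\sigma=\xi\sigma^\perp+\bar g$, where $|\xi|\gtrsim\beta$ and $\|\bar g\|\le\beta$. Thus $\chi=|\xi|/\|o\|\asymp1$. With a suitable sign for $\hat o$,

$$\langle a,\hat o\rangle=\chi\sin|\theta|,\qquad\langle b,\hat o\rangle=\chi\sin(\beta+|\theta|),\qquad\hat o_2=\chi\cos\theta.$$

The component of $T_ao$ in $W$ is $(1-\hat o_1^2,\,-\hat o_1\hat o_2)$, which has negative polar angle. By Lemma 5.1(iv), $J(T_ao)=\langle a,\hat o\rangle\langle b,\hat o\rangle$. This is $\gtrsim\beta^2$ and at most $\beta^2/8$.

Replacing $\sigma$ by $\sigma+v$, where $v\perp W$ and $\|v\|=O(\delta^3)$, changes $\hat o$ by only $O(\delta^3/\beta)$. Hence $U=T_aT_g$ maps $\sigma+v$ to a line that is admissible for small $c_1$. By (4) and Lemma 5.1(iii), that line has $\eta\gtrsim\beta^2/\kappa$.

*Matching two lines.* For $\mu\asymp\delta^3$, the component of $T_g(\sigma+\mu z)$ orthogonal to $W$ is

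$$\bar g-\frac{z}{R(z,\mu)},\qquad R(z,\mu)=\frac{1+\mu^2\|z\|^2}{\mu\langle g,\sigma+\mu z\rangle}\asymp\frac1\mu.$$

By continuity there is $\mu^*\asymp\mu$ with $R(z^*,\mu^*)=R(z,\mu)+\rho'$. It is found by solving a quadratic equation. Then

$$R(z^*,\mu^*)\bar g-z^*=R(z,\mu)\bar g-z.$$

So the admissible lines $U(\sigma+\mu z)$ and $U(\sigma+\mu^*z^*)$ lie in one space $E'=W+\mathbb R(\bar g-z/R(z,\mu))$. The projection onto $E'^\perp$ differs from $\Pi_{g_i}$ by $O(\delta^3\sqrt\kappa)$.

*The word.* We use Lemma 5.5 three times, each time with tolerance $\delta^{20}$.

1. Steer towards $\sigma_0+\delta^3z$, where $\sigma_0$ corresponds to the midpoint of the chosen interval. The line reached has the form $\sigma+\mu z$ above. Use these actual values of $\sigma$ and $\mu$ from now on.
2. Apply $g$ and then $a$. Steer within $E'$ towards $U(\sigma+\mu^*z^*)$. Apply $a$.
3. Apply $g$. By Lemma 5.1(i) and (ii), the line is now within $O(\delta^{20}/\beta)$ of $\sigma+\mu^*z^*$. It is therefore admissible and equals $\sigma'+\mu^*z'$, with $\sigma'\in W$, $z'\perp W$ and $\|z'-z^*\|\le\delta^{15}$. Steer within $W+\mathbb Rz'$ towards $[-\beta/10,\beta/100]$. The final line $s'$ is ready.

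This proves (6). The directions in the three phases lie in $W+\mathbb Rs$, in $E'$ and in $W+\mathbb Rs'$, respectively. Each phase contains a word from Lemma 5.5. Up to $\delta^{20}\|d\|$, each phase therefore projects the error onto the orthogonal complement of its space. This proves (7).

Every choice above is made by simulating (3) in a space of dimension at most four. This gives the stated operation count. □

### 5.5 Iteration bounds

**Theorem 5.1** *Let $n\ge4$, let $K$ be positive semidefinite with $K_{ii}\le1$, and let $y\in\mathbb R^n$, $\gamma>0$ and $0<\epsilon\le1/2$ be arbitrary. There is a sequence of*

$$O\big(n\log(n\kappa/\epsilon)\big)$$

*working sets, depending on the problem and its solution, after which Algorithm 1 satisfies $\Delta(\alpha)\le\epsilon\Delta(0)$.*

*Proof* The case $\alpha^*=0$ is trivial. Otherwise use Algorithm 2, and normalize $\|\alpha^*\|=1$. The error always has norm at most one. Also $\|f\|\le1$, so $|f_i|\le\sqrt\kappa$ by (2).

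By (4) and (6), up to the last transfer we have $\|z-\bar g_4\|=O(n\sqrt\kappa\,\mu)$. Since $\|\bar g_4\|\ge\kappa^{-1/2}$, the projection $\Pi_s$ at each of these ready directions differs from $\Pi_4$ by $O(n\kappa\mu)$. Up to this accuracy, the transfers act on the error in a way that does not depend on the coefficients being loaded. Summing (7), the final error is

$$\Pi_{s'}f+O(n^2\kappa\mu).$$

Summing (6) and using (4), the last transfer returns $z'=\mu f+O(n\delta)$. Since $\Pi_{s'}z'=0$,

$$\|\Pi_{s'}f\|\le\|f-z'/\mu\|=O(n\mu).$$

For small $c_2$, the final error has norm at most $\sqrt\epsilon$. The sequence consists of Start and $n-3$ transfers, and $\log(1/\delta)=O(\log(n\kappa/\epsilon))$. □

**Theorem 5.2** *Under the same assumptions, Algorithm 1 with the working sets of Algorithm 3 satisfies $\mathbb E\,\Delta(\alpha)\le\epsilon\Delta(0)$ after*

$$O\big(n\sqrt\kappa\,\log(2/\epsilon)\log(n\kappa/\epsilon)\big)$$

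*iterations. Finding the base triangle takes $O(n^2)$ operations and kernel entries. After that, the rule stores $O(\log(n\kappa/\epsilon))$ numbers, and its total work is of the order of the iteration bound.*

*Proof* Normalize $\|\alpha^*\|=1$ as before. For $v\perp W$, put $|v|^2=\sum_{i\ge4}v_i^2$, so that $|v|^2\le\kappa\|v\|^2$. At the start of a round, $f=\Pi_sd$ is orthogonal to $W$ and to $z$. Define

$$\Phi=\|f\|^2+\kappa^{-1}|f+z|^2.$$

Initially $\Phi\le2$. Since $|\varphi_i|\le\|\bar g_i\|$, a round increases $\|z\|$ by $O(\sqrt\kappa)$. Hence $\|z\|=O(N\sqrt\kappa)$ throughout.

Mark values after the round with a plus sign. We have $\Pi_if=f-\varphi_i\bar g_i/\|\bar g_i\|^2$. By (7), $f^+=\Pi_{s'}\Pi_if+O(\delta)$. Together with (6) and $\|\bar g_i\|\le1$, this gives

$$\|f^+\|^2\le\|f\|^2-\varphi_i^2+O(\delta),$$

$$f^++z^+=v-\sqrt\kappa\,\varphi_i\bar g_i+O(\delta N\sqrt\kappa),\qquad v=(1-\nu)(f+z)+\nu f.$$

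Since $|\bar g_i|=1$, the terms in $\varphi_i^2$ cancel in $\Phi^+$:

$$\Phi^+\le\|f\|^2+\kappa^{-1}|v|^2-2\kappa^{-1/2}\varphi_iv_i+O(\delta N^2\kappa).$$

By (4), $\sum_{i\ge4}\varphi_iv_i=\langle f,v\rangle=\|f\|^2$. By convexity,

$$\kappa^{-1}|v|^2\le(1-\nu)\kappa^{-1}|f+z|^2+\nu\|f\|^2.$$

Averaging over the $n-3$ choices of $i$ gives $\mathbb E\,\Phi^+\le(1-\nu)\Phi+O(\delta N^2\kappa)$. After $N$ rounds,

$$\mathbb E\,\Phi\le2e^{-\nu N}+O(\delta N^3\kappa).$$

At the end, (7) gives $\|d\|^2\le\|f\|^2+\delta^2$. So $\mathbb E\|d\|^2\le\epsilon$ for small $c_2$. Each round is one transfer. The costs follow from Sections 4.2 and 4.3, since $g_i$ can be recomputed from $O(1)$ kernel entries when it is needed. □

## 6 Comparison with other SMO-type algorithms

### 6.1 Lower bounds for every selection

We now show that conjugation and pair directions are both needed. For the second point, consider the LS-SVM without bias [16], which is (1) without its constraint. Its natural conjugate method is Algorithm 1 with $h=e_i$. We call this the *single-coordinate conjugate iteration*. In this section $\widetilde K$ is not rescaled.

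The following estimate is an elementary form of the union bound for products of projections [17].

**Lemma 6.1** *Starting from $\alpha^0=0$, exact line searches along any directions $s_1,\dots,s_k$ satisfy $\|\alpha^k\|^2\le\sum_{j\le k}\|P_{s_j}\alpha^*\|^2$.*

*Proof* The two terms in $\alpha^j=(I-P_{s_j})\alpha^{j-1}+P_{s_j}\alpha^*$ are orthogonal. □

**Theorem 6.1** *Let $n\ge50$ be even, let $y\in\{\pm1\}^n$ have zero sum, and let*

$$K=\frac n{n-1}\Big(I-\frac{yy^T}n\Big).$$

*For every $\gamma>0$ and every sequence of working sets, each of the following needs at least $n\gamma/16$ iterations to reach $\Delta(\alpha)\le\Delta(0)/4$ from $\alpha^0=0$:*

*(a) plain SMO on (1);*

*(b) the single-coordinate conjugate iteration on the model without bias.*

*Proof* The matrix $K$ is positive semidefinite with unit diagonal, and $Ky=0$. Both models have the solution $\alpha^*=\gamma y$, with $\|\alpha^*\|^2=n\gamma$. The required accuracy forces $\|\alpha\|^2\ge n\gamma/4$. By Lemma 6.1, it suffices to show that every nonzero search direction satisfies $|\langle\alpha^*,\hat s\rangle|\le2$.

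For (a), this follows from $\langle\alpha^*,h_{ij}\rangle=y_i-y_j$ and $\|h_{ij}\|\ge1$.

For (b), put $a_i=\hat e_i$ and $\mu=1/(n-1)$. Then $|\langle a_i,a_j\rangle|\le\mu$ for $i\ne j$, and $|\langle\alpha^*,a_i\rangle|\le1$. Say that a unit vector $s$ is *attached to $i$* if

$$\langle a_i,s\rangle^2\ge\tfrac12,\qquad|\langle\alpha^*,s\rangle|\le2,\qquad\big|\langle a_i,P_sa_l\rangle-\tfrac12\langle a_i,a_l\rangle\big|\le3\mu\quad(l\ne i).$$

The vector $a_i$ is attached to $i$. If $s$ is attached to $i$, then $|\langle a_l,s\rangle|\le5\mu$ for all $l\ne i$.

Take $j\ne i$, and put $\xi=\langle a_j,s\rangle$ and $s'=(a_j-\xi s)/\sqrt{1-\xi^2}$. We check that $s'$ is attached to $j$. The first two conditions follow from $|\xi|\le5/49$. For $l\ne i,j$, the third follows from

$$|\langle a_l,s'\rangle|\le\frac{\mu+25\mu^2}{\sqrt{1-\xi^2}}\le2\mu.$$

For $l=i$, Lemma 5.1(i) shows that the expression inside the absolute value only changes sign.

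So a word without immediate repetitions ends at a direction attached to its last index. An immediate repetition either undoes the previous step, by Lemma 5.1(i), or gives the zero direction and restarts the recurrence. By induction, every nonzero direction is also the end of a word without immediate repetitions. □

### 6.2 Short summary and discussion

Table 2 compares worst-case iteration counts for $\gamma\ge1$ and constant accuracy.

**Table 2** Dependence on $n$ and $\gamma$

| Iteration | Selection | Iterations |
|---|---|---|
| Plain SMO | best possible | $\Theta(n\gamma)$, by [9] and Theorem 6.1 |
| Single-coordinate conjugate, no bias | best possible | $\Omega(n\gamma)$ |
| Conjugate SMO | Algorithm 3, in expectation | $O(n\sqrt\gamma\log(n\gamma))$ |
| Conjugate SMO | best possible | $O(n\log(n\gamma))$ |

The results have four limitations. Theorem 5.1 describes what the iteration can do and is not a faster solver, because Algorithm 2 uses $\alpha^*$. Theorem 5.2 is implementable in exact arithmetic, but its constants are large, and we make no claim about running time or floating-point stability. Both rules select some pairs whose functional gain is tiny or zero, so the theorems say nothing about greedy rules. Finally, the proofs use the absence of box constraints, since clipping and restarting would erase the stored direction.

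## 7 Conclusion

In exact arithmetic, working set selection alone can reduce the iteration count of conjugate SMO on the LS-SVM to a logarithmic dependence on the penalty parameter. An explicit randomized rule that does not know the solution attains square-root dependence, up to logarithms. Neither bound is attainable by plain SMO or by the single-coordinate conjugate iteration, under any selection.

The bias term forces SMO to work with pairs, and the linear dependence among pairs is what makes the search direction controllable. A working set should therefore be judged by its effect on the next search direction as well as by its immediate gain. It remains open whether a simple and numerically stable rule can exploit this effect.
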